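\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf Disjunctions in Signal Temporal Logic Need Only Polylogarithmically Many Switches for Integrator Chains with Affine Position Predicates and Euclidean Input Bounds}
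\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Signal Temporal Logic (STL) task with disjunctions becomes convex once a schedule prescribes which predicates are to hold in which phase of the horizon. We bound the number of phases that such a schedule needs. The system is a chain of at least two integrators in $\bbR^n$ with a Euclidean input bound, an energy budget, or both. The predicates are affine in position and time. We prove that every bounded-horizon, negation-free task that can be satisfied with margin $\eps$ is implied by a feasible schedule with $O(\log^n(1/\eps))$ phases, whereas a uniform time grid uses of the order of $1/\eps$. The constant depends on the predicates and the problem data, but not on the size or nesting of the formula. For a point mass in $\bbR^3$, we exhibit a fixed task that needs $\Omega(\log(1/\eps))$ phases. If position and velocity predicates are mixed, $\Omega(\eps^{-1/2})$ switches can be necessary. We also show that, without an input bound, minimum-energy trajectories for the considered tasks are polynomial splines with at most countably many knots.
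\end{abstract}

\section{Introduction}

Consider the rule \emph{during the next ten seconds, the robot must always be in region $A$ or in region $B$}. Signal Temporal Logic (STL)~\cite{Maler} expresses it with one disjunction. For the controller, however, it is a choice at every instant. A robot without inertia never has to return to a convex region in order to follow this rule, since it can replace the detour by a straight line. A robot with inertia may have to return, and it is not clear how often.

This question separates the tractable part of STL based control from the rest. For conjunctions of concave predicates, smooth control barrier functions (CBFs) are available~\cite{Lindemann}. Wiltz and Dimarogonas~\cite{Wiltz} added disjunctions by means of nonsmooth CBFs, see also~\cite{Glotfelter}. Their controller selects the relevant disjunct online. It requires predicates of relative degree one and unbounded inputs, and an assumption on the local maxima of the CBF excludes tasks that need prediction.

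Beyond that setting, the usual approach is to plan the disjuncts ahead of time. Mixed-integer methods select them for each sampling instant~\cite{Raman} or for each of a fixed number of trajectory segments~\cite{Deits,Sun}. Graphs of convex sets select a sequence of regions~\cite{Marcucci,DeCarli}. Bounded model checking fixes how often the predicates may change their truth values~\cite{Bae}. Recently, Marchesini, De Carli and Dimarogonas~\cite{Marchesini} rewrote STL formulas as disjunctions of conjunctive tasks with free time parameters, and proved this transformation sound. In all these approaches, completeness depends on allowing enough phases. For tasks that are feasible with margin $\eps$, the general guarantees known to us come from time discretization~\cite{Donald,Fainekos}, and their number of phases is polynomial in $1/\eps$.

In this paper, we reduce that number to $O(\log^n(1/\eps))$ for integrator chains in $\bbR^n$ with affine position predicates and Euclidean bounds on the input or its energy (Theorem~\ref{thm:main}). This class contains the point mass with bounded acceleration and the minimum-snap model~\cite{Mellinger}. The formula may be arbitrarily nested. We also prove that no constant number of phases suffices, even for a single \emph{always} operator (Theorem~\ref{thm:lower}), and that a polynomial number can be necessary once velocity predicates are added (Proposition~\ref{prop:velocity}).

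The difficulty is chattering, known from Fuller's problem~\cite{Zelikin} and from state constraints of higher order~\cite{Robbins}. The closest results in optimal control concern the approximation of chattering controls by controls of bounded variation~\cite{Caponigro}, and the finite order of accumulation of switching times for generic single-input time-optimal problems~\cite{Boarotto}. They do not count switches between state constraints. We minimize the control effort among the trajectories that reverse the sign of no predicate function of a given solution. If the minimizer keeps meeting the same family of hyperplanes, then its energy normal to their intersection decays geometrically in the number of meetings. The iteration that yields this decay is the hole-filling argument of elliptic regularity theory~\cite{Widman}. No genericity is assumed.

Section~\ref{sec:prelim} introduces the dynamics, the tasks and the schedules. Section~\ref{sec:main} derives the upper bound and the structure of minimum-energy trajectories. Section~\ref{sec:examples} gives the lower bounds, and Section~\ref{sec:conclusion} concludes. The proofs are collected in the appendix.

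\paragraph*{Notation} The Euclidean norm is $|\cdot|$, and $s_+:=\max\{s,0\}$. The sign function takes values in $\{-1,0,1\}$. The letters $C$ and $c$ denote positive constants that may change from line to line. A finite set of times \emph{precedes} another one if its maximum is smaller than the minimum of the other.

\section{Preliminaries}\label{sec:prelim}

\subsection{System Dynamics}

We consider, on $[0,T]$, the system
\begin{equation}\label{eq:system}
q^{(r)}=u,\qquad q,u\in\bbR^n,\quad r\ge2,
\end{equation}
with state $x=(q,\dot q,\dots,q^{(r-1)})$. A \emph{trajectory} is a solution with $u\in L^2$. It is \emph{admissible} if
\begin{equation}\label{eq:bounds}
|u(t)|\le\bar u\ \text{ a.e.},\qquad \int_0^T|u|^2\,dt\le E,
\end{equation}
where $\bar u\in(0,\infty]$ and $E\in(0,\infty)$. The choice $\bar u=\infty$ removes the input bound, and $E=\bar u^2T$ removes the energy budget. By a linear change of coordinates, $|u|^2$ may be replaced in both conditions by $u^TQu$ with the same $Q\succ0$. The vector $q$ may collect the positions of several robots, in which case~\eqref{eq:bounds} constrains their joint input.

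\subsection{Signal Temporal Logic}

The predicates $p_1,\dots,p_N$ are given by functions $h_i$, and $p_i$ holds at time $t$ if $h_i(t,q(t))\ge0$.

\begin{assumption}\label{ass:affine}
The predicate functions are $h_i(t,q)=a_i^Tq+b_it+c_i$.
\end{assumption}

Tasks are formulas of the grammar
\begin{equation}\label{eq:grammar}
\phi::=\top\mid p_i\mid\phi_1\wedge\phi_2\mid\phi_1\vee\phi_2\mid\calG_{[a,b]}\phi\mid\calF_{[a,b]}\phi\mid\phi_1\,\calU_{[a,b]}\,\phi_2
\end{equation}
with the usual continuous-time semantics~\cite{Maler} and with horizon at most $T$. This grammar contains that of~\cite{Wiltz}. A trajectory satisfies $\phi$ \emph{with margin} $\eps$ if $\phi$ holds when each $p_i$ is read as $h_i\ge\eps$.

We use only one property of~\eqref{eq:grammar}, which follows by induction on the formula. Tasks are \emph{monotone}: if the sets of times at which the predicates hold are enlarged, a satisfied task stays satisfied.

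\subsection{Schedules}

\begin{definition}
A \emph{schedule} with $M$ \emph{phases} is a formula
\begin{equation}\label{eq:schedule}
\sigma=\bigwedge_{j=1}^M\calG_{[s_{j-1},s_j]}\bigwedge_{i\in\calS_j}p_i,
\end{equation}
where $0=s_0<\dots<s_M=T$ and $\calS_j\subseteq\{1,\dots,N\}$. It \emph{implies} $\phi$ if every continuous signal that satisfies $\sigma$ satisfies $\phi$. It is \emph{feasible} from $x_0$ if some admissible trajectory with $x(0)=x_0$ satisfies it.
\end{definition}

A schedule contains no disjunction and no nested temporal operator. The admissible trajectories that satisfy it form a convex set.

\section{Main Results}\label{sec:main}

Assumption~\ref{ass:affine} holds throughout this section. We first count the significant sign changes along a class of optimal trajectories, and then turn this count into a schedule.

\subsection{Sign-Minimal Trajectories}\label{subsec:minimal}

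Here trajectories are defined on any interval of length $T$. Constants depend only on the predicate functions, $r$, $T$ and $E$.

For $W\ge1$, a \emph{$W$-weight} is a nondecreasing, $W$-Lipschitz function $\omega:[0,\infty)\to[1,W]$. It defines the convex cost
\begin{equation}\label{eq:cost}
\int L(|u|)\,dt,\qquad L(s):=\int_0^s v\,\omega(v)\,dv .
\end{equation}
For $\omega\equiv1$, this is half the energy. Other weights will penalize violations of the input bound.

\begin{definition}
A trajectory $\hat q$ is \emph{dominated} by $q$ if both have the same initial and final states, and
\[
\operatorname{sign}h_i(t,\hat q(t))\in\{0,\operatorname{sign}h_i(t,q(t))\}\quad\text{for all }i,t.
\]
We call $q$ \emph{sign-minimal} if it minimizes~\eqref{eq:cost} among the trajectories that it dominates.
\end{definition}

The trajectories dominated by a given one form a closed convex subset of the Sobolev space $H^r$. The cost is continuous, convex and coercive on this set, so it has a minimizer. As domination is transitive, the minimizer is sign-minimal. By monotonicity, it satisfies every task that the given trajectory satisfies.

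Fix a sign-minimal $q$ with $\int|u|^2\le E$. Write $H_i(t):=h_i(t,q(t))$ and $\omega_t:=\omega(|u(t)|)$. For an open time interval $I$, define
\[
\calV(I):=\operatorname{span}\{h_i\mid H_i\text{ has a zero in }I\}.
\]
This is a space of affine functions of $(t,q)$, and only finitely many such spaces occur. We call it \emph{regular} if it contains no nonzero function of $t$ alone.

Suppose that $\calV=\calV(I)$ is regular. Then $h\mapsto\nabla_qh$ is injective on $\calV$, so $\dim\calV\le n$. Let $P$ be the orthogonal projection onto the image of this map. There is an affine function $e(t)$ with values in that image such that $h(t,q)=\nabla_qh^T(Pq-e(t))$ for all $h\in\calV$. We set
\begin{equation}\label{eq:split}
y:=Pq-e,\qquad \xi:=y^{(r)}=Pu,\qquad w:=u-\xi,\qquad \calE(J):=\int_J\omega_t|\xi|^2\,dt .
\end{equation}
Thus $y$ is the displacement from the intersection of the hyperplanes met during $I$, and $H_i=a_i^Ty$ whenever $h_i\in\calV$.

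\begin{lemma}\label{lem:stationary}
If $\calV(I)$ is regular, then $\omega_tw(t)$ agrees a.e.\ on $I$ with a vector polynomial $\lambda(t)$ of degree less than $r$, and
\begin{equation}\label{eq:scaling}
\int_I\omega_t\,\xi^T(\chi y)^{(r)}\,dt=0\qquad\text{for all }\chi\in C_c^\infty(I).
\end{equation}
\end{lemma}

A compact interval $J\subset I$ of positive length is \emph{full} if the functions $h_i$ for which $H_i$ has at least $r$ distinct zeros in $J$ span $\calV(I)$. In the regular case, $J$ is \emph{balanced} if, for all $t,t'\in J$ outside a null set,
\begin{equation}\label{eq:balanced}
|\xi(t)|\le|\xi(t')|\quad\Longrightarrow\quad\omega_t\le4\omega_{t'} .
\end{equation}
For $\omega\equiv1$, every interval is balanced.

\begin{lemma}\label{lem:full}
Let $J\subset I$ be a full interval of length $\ell$.
\begin{enumerate}
\item[(a)] If $\calV(I)$ is not regular, then $\int_J|u|\ge c$.
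\item[(b)] If $\calV(I)$ is regular, then $\max_J|y^{(k)}|\le C\ell^{r-1-k}\int_J|\xi|$ for $0\le k<r$.
\item[(c)] If $\calV(I)$ is regular, $J$ and $J'$ are disjoint, full and balanced, and $G$ is the interval between them, then
\begin{equation}\label{eq:hole}
\calE(G)\le C\big(\calE(J)+\calE(J')\big).
\end{equation}
\end{enumerate}
\end{lemma}

Estimate~\eqref{eq:hole} is the key step. Its constant depends neither on $W$ nor on the lengths of the three intervals, which may be of very different orders. An induction on $\dim\calV(I)$ now yields the following count.

\begin{proposition}\label{prop:partition}
Let $q$ be sign-minimal for a $W$-weight, let $\int|u|^2\le E$, and let $0<\eta\le1/2$. The time interval can be divided into at most $C\log^n(W/\eta)$ intervals such that, in the interior of each of them, every $H_i$ either has no zero or satisfies $|H_i|\le|a_i|\eta$ throughout. If $\omega\equiv1$, then in addition $q$ is within $\eta$ of a polynomial of degree at most $2r-1$ on each of them.
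\end{proposition}

\subsection{Construction of Schedules}

Proposition~\ref{prop:partition} does not yet give a schedule. Infinitely many small sign changes may remain, and a penalty enforces the input bound only approximately. However, $W$ and $\eta$ enter the count only through a logarithm. Both defects can therefore be made smaller than any fixed power of the margin, and then be removed by rounding the control points of a spline.

\begin{theorem}\label{thm:main}
Consider system~\eqref{eq:system} with bounds~\eqref{eq:bounds}, let Assumption~\ref{ass:affine} hold, and let $R>0$. There is a constant $C$, depending only on the predicate functions, $r$, $T$, $\bar u$, $E$ and $R$, with the following property.

Let $\phi$ be any task~\eqref{eq:grammar}, let $|x_0|\le R$, and let $0<\eps\le1/2$. If an admissible trajectory from $x_0$ satisfies $\phi$ with margin $\eps$, then there is a schedule with at most
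\[
C\log^n(1/\eps)
\]
phases that implies $\phi$ and is feasible from $x_0$.
\end{theorem}

\begin{remark}
The initial state, the bounds~\eqref{eq:bounds} and the schedule are met exactly, but the margin may be used up. To retain a prescribed margin $\rho$, apply the theorem to the functions $h_i-\rho$. The hypothesis is then feasibility with margin $\rho+\eps$, and $C$ depends on $\rho$. The theorem bounds the length of a schedule, not the time needed to find it.
\end{remark}

\begin{remark}
A schedule restores the concavity that barrier functions lose through disjunctions. Suppose that only the input bound is imposed. Let $b(t,x)$ be the maximum, over admissible trajectories starting from $x$ at time $t$, of
\[
\min\big(\{1\}\cup\{h_i(s,q(s))\mid 1\le j\le M,\ i\in\calS_j,\ s\in[s_{j-1},s_j],\ s\ge t\}\big).
\]
Then $b(0,x_0)\ge0$, and $b$ does not decrease along a maximizing trajectory. Any trajectory along which $b\ge0$ satisfies $\phi$. As the partial maximum of a jointly concave function, $b$ is concave in $x$. Hence its gradient in $x$ can vanish only at global maxima.
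\end{remark}

\subsection{Minimum-Energy Trajectories}

A trajectory that satisfies a task with least energy is sign-minimal for $\omega\equiv1$. The same estimates thus describe the optimal trajectories themselves.

\begin{theorem}\label{thm:spline}
Let Assumption~\ref{ass:affine} hold, and impose no input bound. Let $q$ minimize $\int_0^T|u|^2$ among the trajectories of~\eqref{eq:system} that satisfy a task~\eqref{eq:grammar} and given constraints on $x(0)$ and $x(T)$. Let its energy be at most $E$.
\begin{enumerate}
\item[(a)] There is a closed, at most countable set $Z\subset[0,T]$ such that, on each component of $[0,T]\smallsetminus Z$, every $H_i$ has constant sign and $q$ is a polynomial of degree at most $2r-1$.
\item[(b)] For $0<\eta\le1/2$, the trajectory $q$ is uniformly within $\eta$ of a piecewise polynomial function of degree at most $2r-1$ with at most $C\log^n(1/\eta)$ pieces. Here $C$ depends only on the predicate functions, $r$, $T$ and $E$.
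\end{enumerate}
\end{theorem}

\section{Examples}\label{sec:examples}

Both examples use the point mass $\ddot q=u$ in $\bbR^3$ with $T=\bar u=E=1$, so that only the input bound matters.

In the first one, the point mass must stay inside a polyhedral funnel and outside a convex spike along its axis. Identify $\bbR^3$ with $\bbR\times\mathbb{C}$, with the real inner product. For an integer $m$ and $\beta>0$, put $\nu_k:=(\beta,e^{2\pi\ii k/m})$ and $\mu_k:=(\beta/2,e^{2\pi\ii k/m})$, and consider
\begin{equation}\label{eq:funnel}
\phi_1:=\calG_{[0,1]}\Big(\bigwedge_{k=1}^m(\nu_k^Tq\ge0)\ \wedge\ \bigvee_{k=1}^m(-\mu_k^Tq\ge0)\Big).
\end{equation}

\begin{theorem}\label{thm:lower}
There are $m$, $\beta$ and $c,R>0$ such that the following holds. For every sufficiently small $\eps>0$, there is a state $|x_0|\le R$ from which $\phi_1$ can be satisfied with margin $\eps$, while every schedule that implies $\phi_1$ and is feasible from $x_0$ has at least $c\log(1/\eps)$ phases. There is also a state from which $\phi_1$ can be satisfied, but no schedule that implies $\phi_1$ is feasible.
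\end{theorem}

The point mass can stay in the funnel only by winding around the spike. The construction is a polyhedral, state-constrained counterpart of the logarithmic spirals that occur in Fuller-type problems with two inputs~\cite{Zelikin}.

The second example shows that Theorem~\ref{thm:main} does not extend to predicates that are affine in the whole state. Let
\[
\phi_2:=\calG_{[0,1]}\big(\dot q_3\le0\ \wedge\ 0\le q_1\le q_3\ \wedge\ (\dot q_2\le\dot q_1\ \vee\ \dot q_2\le-\dot q_1)\big)\ \wedge\ \calG_{[1,1]}(q_2\ge0).
\]

\begin{proposition}\label{prop:velocity}
Let $k\ge3$ be an integer and $\eps=1/(8k^2)$. From $q(0)=(\eps,(2-k)\eps,4\eps)$ and $\dot q(0)=(0,-\eps,-\eps)$, the task $\phi_2$ can be satisfied with margin $\eps$. For any trajectory from this state that satisfies $\phi_2$, a division of $[0,1]$ into intervals on each of which one of the two disjuncts holds throughout has at least $(k-2)/4=\Omega(\eps^{-1/2})$ intervals.
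\end{proposition}

\section{Conclusion}\label{sec:conclusion}

For integrator chains with affine position predicates and Euclidean input or energy bounds, an STL task that is feasible with margin $\eps$ can be replaced by a conjunctive task with $O(\log^n(1/\eps))$ phases. Logarithmic growth is unavoidable, and mixing position and velocity predicates can force polynomial growth. We have not determined the optimal power of the logarithm. The proof uses the orthogonal splitting~\eqref{eq:split}, and it does not cover box-shaped input sets, general drift terms or curved predicates.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:stationary}]
Let $\chi\in C_c^\infty(I)$, and let $\psi\in C_c^\infty(I)$ take values in $\ker P$. Consider $q+s\psi$ and $q+s\chi y$. If $h_i\in\calV(I)$, these variations multiply $H_i$ by $1$ and by $1+s\chi$, respectively. If $h_i\notin\calV(I)$, then $H_i$ has no zero in $I$, so it is bounded away from zero on the supports of $\psi$ and $\chi$. Hence both variations are dominated by $q$ for small $s$ of either sign.

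The gradient of $L(|u|)$ is $\omega(|u|)u$. It is continuous and grows at most linearly, so we may differentiate the cost at $s=0$. The second variation gives~\eqref{eq:scaling}, since $\chi y$ lies in the range of $P$. The first gives $\int\omega_tw^T\psi^{(r)}=0$ for all $\psi$. Thus the $r$-th distributional derivative of $\omega_tw$ vanishes on $I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:full}]
If $H_i$ has $r$ distinct zeros in $J$, then by Rolle's theorem each of $H_i,\dots,H_i^{(r-1)}$ vanishes somewhere in $J$. As $r\ge2$, we have $H_i^{(r)}=a_i^Tu$. Repeated integration gives
\begin{equation}\label{eq:rolle}
\max_J|H_i^{(k)}|\le\ell^{r-1-k}\int_J|a_i^Tu|,\qquad0\le k<r.
\end{equation}
The corresponding $h_i$ contain a basis of $\calV(I)$. There are finitely many such bases, so the coefficients used below are bounded by a constant.

(a) For each space that is not regular, fix a nonzero element $f(t)$ that depends on $t$ alone. Expanding $f$ in the basis and using~\eqref{eq:rolle} for $k=0,1$ gives $|f|+|\dot f|\le C\int_J|u|$ on $J$. The left side is bounded below by a positive constant, since $f$ is affine and nonzero.

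(b) The vectors $a_i$ of the basis span the range of $P$. Moreover, $H_i=a_i^Ty$ and $a_i^Tu=a_i^T\xi$. The claim follows from~\eqref{eq:rolle}.

(c) Choose a smooth $\chi$ with values in $[0,1]$ that equals $1$ on $G$ and $0$ outside $J\cup G\cup J'$. We can require $|\chi^{(k)}|\le C\ell^{-k}$ on $J$ for $k\le r$, and the corresponding bounds on $J'$. By the Leibniz rule and (b),
\[
|(\chi y)^{(r)}-\chi\xi|\le\frac C\ell\int_J|\xi|\qquad\text{on }J.
\]
Distinguishing which of $|\xi(t)|$ and $|\xi(t')|$ is larger, we obtain from~\eqref{eq:balanced} that
\[
\omega_t|\xi(t)|\,|\xi(t')|\le\omega_t|\xi(t)|^2+4\omega_{t'}|\xi(t')|^2 .
\]
Integration over $J\times J$ gives $\big(\int_J\omega_t|\xi|\big)\big(\int_J|\xi|\big)\le5\ell\,\calE(J)$. Hence
\[
\int_J\omega_t|\xi|\,|(\chi y)^{(r)}-\chi\xi|\le C\,\calE(J).
\]
The same holds on $J'$, and $(\chi y)^{(r)}=\chi\xi$ elsewhere. By~\eqref{eq:scaling}, we conclude that $\calE(G)\le\int\chi\,\omega_t|\xi|^2\le C(\calE(J)+\calE(J'))$.
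\end{proof}

The next two proofs use the following covering fact.

\begin{lemma}\label{lem:cover}
Let some nonempty finite subsets of a bounded open interval $I$ be called \emph{witnesses}. A \emph{chain} is a sequence of witnesses, each of which precedes the next. If there is no chain of length $K$, then $I$ can be divided into at most $2K$ intervals whose interiors contain no witness.
\end{lemma}

\begin{proof}
Let $t_0:=\inf I$. As long as $t_j<\sup I$, let $t_{j+1}$ be the supremum of all $t\in[t_j,\sup I]$ such that $(t_j,t)$ contains no witness. As witnesses are finite, $(t_j,t_{j+1})$ contains none. We have $t_{j+1}>t_j$, since otherwise there would be arbitrarily long chains near $t_j$. If $t_{j+1}<\sup I$, then $(t_j,t_{j+2})$ contains a witness. Thus $2K$ steps would produce a chain of length $K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:partition}]
Let $\Lambda:=\log(W/\eta)\ge\log2$. Fix an open interval $I$ and let $\calV:=\calV(I)$. If $\calV$ is regular, call an open subinterval \emph{finished} if $|y|\le\eta$ on it.

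A finished interval has the asserted properties. Indeed, $|H_i|\le|a_i|\eta$ if $h_i\in\calV$, and the other $H_i$ have no zero. If $\omega\equiv1$, then $(q-y)^{(r)}=w$ is a polynomial of degree less than $r$ by Lemma~\ref{lem:stationary}. Note that $I$ itself is finished if $\calV=\{0\}$.

We claim that, for $\calV\neq\{0\}$, the interval $I$ can be divided into intervals whose interiors $I'$ are finished or satisfy $\dim\calV(I')<\dim\calV$. Their number is at most $C\Lambda$ if $\calV$ is regular, and at most $C$ otherwise. The proposition follows by applying this claim recursively. The recursion has depth at most $n+2$. Along each branch, at most $n$ nonzero regular spaces occur, since their dimensions are distinct and at most $n$.

To prove the claim, call a finite set $A\subset I$ a witness if the $h_i$ for which $H_i$ has a zero in $A$ span $\calV$ and, in the regular case, $|y|>\eta$ at some point of $A$. An open interval without a witness is finished or has a smaller space. By Lemma~\ref{lem:cover}, it suffices to bound the length $K$ of a chain.

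\emph{Step 1: Full intervals.} Form $\lfloor K/(Nr)\rfloor$ disjoint groups of $Nr$ consecutive witnesses. We call their convex hulls \emph{blocks}. The blocks are disjoint compact intervals in $I$.

Each block $J$ is full. Otherwise, each of its $Nr$ witnesses would contain a zero of some $H_i$ that has fewer than $r$ zeros in $J$. But these functions have at most $N(r-1)$ zeros in $J$ altogether.

If $\calV$ is not regular, Lemma~\ref{lem:full}(a) and $\int|u|\le\sqrt{TE}$ show that there are at most $C$ blocks. So let $\calV$ be regular, and assume that there is at least one block. For a block $J$ of length $\ell$, Lemma~\ref{lem:full}(b) gives $\eta\le C\ell^{r-1/2}\|\xi\|_{L^2(J)}$. Therefore
\begin{equation}\label{eq:size}
\ell\ge c\eta^2,\qquad\calE(J)\ge c\eta^2 .
\end{equation}

\emph{Step 2: All but $C\Lambda$ blocks are balanced.} Let $\lambda=\omega_tw$ be the polynomial of Lemma~\ref{lem:stationary}. We have $\|\lambda\|_{L^2(I)}\le W\sqrt E$, and $I$ has length at least $c\eta^2$. The equivalence of norms on polynomials of degree less than $r$ gives $\sup_I|\lambda|\le CW/\eta$.

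The function $f:=1/W+|\lambda|$ has at most $2r$ intervals of monotonicity, because $|\lambda|^2$ is a polynomial of degree at most $2r-2$. Hence $\log f$ has total variation at most $C\Lambda$ on $I$. It follows that $\max_Jf\le2\min_Jf$ for all but $C\Lambda$ blocks $J$.

Take such a block, and let $t,t'\in J$ be times at which $\lambda=\omega w$ holds, with $|\xi(t)|\le|\xi(t')|$. There are three cases.
\begin{itemize}
\item If $|w(t)|\le|w(t')|$, then $|u(t)|\le|u(t')|$, so $\omega_t\le\omega_{t'}$.
\item If $|w(t)|>|w(t')|$ and $|\lambda(t')|\ge1/W$, then $\omega_t/\omega_{t'}\le|\lambda(t)|/|\lambda(t')|\le3$.
\item If $|\lambda(t')|<1/W$, then $|w(t)|\le|\lambda(t)|\le3/W$. Hence $|u(t)|\le|u(t')|+3/W$, and so $\omega_t\le\omega_{t'}+3\le4\omega_{t'}$.
\end{itemize}
Thus $J$ is balanced.

\emph{Step 3: Geometric decay.} Let $J_1,\dots,J_B$ be the balanced blocks in their natural order, and put
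\[
F_k:=\sum_{j=k}^{B+1-k}\calE(J_j).
\]
For $1\le k\le B/2$, estimate~\eqref{eq:hole} for $J_k$ and $J_{B+1-k}$ gives $F_{k+1}\le C(F_k-F_{k+1})$. Hence $F_{k+1}\le\frac C{C+1}F_k$. On the other hand, $F_1\le WE$, and $F_k\ge c\eta^2$ for $k\le B/2$ by~\eqref{eq:size}. Thus $B\le C\Lambda$. Together with Step~2, this gives $K\le C\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spline}]
Trajectories dominated by $q$ satisfy the task and the end constraints. So $q$ is sign-minimal for $\omega\equiv1$, and (b) follows from Proposition~\ref{prop:partition}.

For (a), let $Z$ consist of $0$, $T$ and all times that have no neighborhood on which every $H_i$ has constant sign. This set is closed. On a component $I$ of its complement, $\calV(I)$ is spanned by functions that vanish identically along $q$ on $I$. Hence $\calV(I)$ is regular and $y=0$. By Lemma~\ref{lem:stationary}, $u=w$ is a polynomial of degree less than $r$ on $I$.

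We show that $Z\cap I$ is countable for every open interval $I\subseteq(0,T)$, by induction on $\dim\calV(I)$. It is empty for dimension zero. For positive dimension, let $Y$ be the set of all $t\in I$ such that every neighborhood of $t$ contains a full interval.

A point of $I\smallsetminus Y$ lies in an open subinterval that contains no full interval. There, define witnesses as in the previous proof, but without the condition on $|y|$. By the argument of Step~1, there is no chain of length $Nr$. Lemma~\ref{lem:cover} divides the subinterval into finitely many intervals with smaller spaces, so it contains only countably many points of $Z$. Countably many such subintervals cover $I\smallsetminus Y$.

If $\calV(I)$ is not regular, then $Y$ is empty by Lemma~\ref{lem:full}(a). Otherwise, let $t<t'$ belong to $Y$, and take full intervals that shrink to $t$ and to $t'$. Lemma~\ref{lem:full}(b) gives $y(t)=\dots=y^{(r-1)}(t)=0$, and~\eqref{eq:hole} gives $\xi=0$ a.e.\ on $(t,t')$. Hence $y=0$ on $(t,t')$, and all signs are constant there. Therefore $Z\cap Y$ has at most two points.
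\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use Hoffman's bound~\cite{Hoffman}: for each matrix $A$, there is a constant $C_A$ such that $\operatorname{dist}(z,\{z'\mid Az'\ge d\})\le C_A|(d-Az)_+|$ for all $z$ and all $d$ for which this polyhedron is nonempty.

We also use standard properties of uniform B-splines~\cite{deBoor}. Let $B$ be the B-spline of degree $r$ with knots $0,\dots,r+1$. For a mesh size $\tau$, put $t_k:=(k+\frac{r+1}2)\tau$, and consider
\begin{equation}\label{eq:spline}
\tilde q(t)=\sum_kz_kB(t/\tau-k).
\end{equation}
\begin{enumerate}
\item[(S1)] On the cell $[l\tau,(l+1)\tau]$, the point $(t,\tilde q(t))$ is a convex combination of the points $(t_k,z_k)$ with $l-r\le k\le l$. These satisfy $|t_k-t|\le r\tau$. The state of $\tilde q$ at time $0$ depends only on $z_{-r},\dots,z_{-1}$.
\item[(S2)] Inside that cell, $\tilde q^{(r)}$ is $\tau^{-r}$ times the $r$-th backward difference of $(z_k)$ at $l$. If $z_k=f(t_k)$, it equals $\int f^{(r)}\kappa_l\,dt$, where $\kappa_l\ge0$, $\int\kappa_l=1$ and $\sum_l\kappa_l=1/\tau$.
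\item[(S3)] If $z_k=f(t_k)$ for a polynomial $f$ of degree less than $r$, then $\tilde q(t)=\int f(t+\tau(\frac{r+1}2-s))B(s)\,ds$. On these polynomials, the map $f\mapsto\tilde q$ is thus the identity up to $O(\tau)$.
\end{enumerate}

Let $q$, with input $u$, satisfy $\phi$ with margin $\eps$. Choose $\tau$ with $T/\tau\in\mathbb N$ and $c_0\eps^2/2\le\tau\le c_0\eps^2$, where $c_0$ is a sufficiently small constant. Put
\[
W:=\tau^{-6},\qquad\eta:=\tau^{r+2},\qquad\bar u_1:=(1-\tau)\bar u .
\]

\emph{Step 1: Creating an input reserve.} By (S3), there is a polynomial $f$ of degree less than $r$ whose spline has state $x_0$ at time $0$. The state of $f$ at time $0$ is within $C\tau$ of $x_0$. Let $q^\circ$ be the trajectory on $\bbR$ that equals $f$ for $t\le r\tau$, has input $(1-\tau)u$ on $[r\tau,T]$, and has input zero afterwards.

Since $\int_0^{r\tau}|u|\le\sqrt{r\tau E}$ and the velocities are bounded, we have $|q^\circ(t')-q(t)|\le C\sqrt\tau$ for $t\in[0,T]$ and $|t'-t|\le r\tau$. For small $c_0$ and such $t,t'$, it follows that
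\begin{equation}\label{eq:margin}
h_i(t,q(t))\ge\eps\quad\Longrightarrow\quad h_i(t',q^\circ(t'))\ge0 .
\end{equation}

\emph{Step 2: Minimization.} Take the $W$-weight $\omega(s):=\min\{W,1+W(s-\bar u_1)_+\}$, or $\omega\equiv1$ if $\bar u=\infty$. On $[r\tau,T+r\tau]$, let $q^*$, with input $u^*$, minimize~\eqref{eq:cost} among the trajectories dominated by $q^\circ$. Extend $q^*$ by $q^\circ$ outside this interval. Then~\eqref{eq:margin} also holds with $q^*$ in place of $q^\circ$.

The cost of $q^\circ$ is at most $(1-\tau)^2E/2$. We have $L(s)\ge s^2/2$ and, for finite $\bar u$ and $W\ge4$,
\[
L(s)\ge s^2/2+\bar u_1\sqrt W\,\big(s-\bar u_1-W^{-1/2}\big)_+ .
\]
Consequently,
\begin{equation}\label{eq:excess}
\|u^*\|_{L^2}\le(1-\tau)\sqrt E,\qquad\int(|u^*|-\bar u_1)_+\,dt\le CW^{-1/2}=C\tau^3 .
\end{equation}

Proposition~\ref{prop:partition} divides $[r\tau,T+r\tau]$ into $M_0\le C\log^n(1/\eps)$ intervals. Denote their interiors by $I_j$, write $H_i(t):=h_i(t,q^*(t))$, and put
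\[
\mathcal A_j:=\{i\mid H_i\ge-|a_i|\eta\text{ on }I_j\}.
\]
If $H_i\ge0$ at some time in $I_j$, then $i\in\mathcal A_j$. Indeed, either $H_i$ has no zero in $I_j$ and is positive there, or $|H_i|\le|a_i|\eta$ on $I_j$.

\emph{Step 3: Rounding.} Let $\Pi_j:=\{(t,z)\mid h_i(t,z)\ge0\ \forall i\in\mathcal A_j\}$. The points $(t,q^*(t))$ with $t\in I_j$ violate these inequalities by at most $C\eta$. By Farkas' lemma, an infeasible system stays infeasible under a sufficiently small relaxation. There are finitely many index sets, so $\Pi_j\ne\emptyset$ for small $c_0$.

We define control points $z_k$ and index sets $\mathcal B_k$ for $-r\le k<T/\tau$. If $t_k\in I_j$ and the slice of $\Pi_j$ at time $t_k$ is nonempty, let $z_k$ be the point of this slice nearest to $q^*(t_k)$, and let $\mathcal B_k:=\mathcal A_j$. All other $k$ are called \emph{exceptional}. For them, let $z_k:=q^*(t_k)$ and $\mathcal B_k:=\{i\mid H_i(t_k)\ge0\}$. By Hoffman's bound, in all cases
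\begin{equation}\label{eq:round}
|z_k-q^*(t_k)|\le C\eta,\qquad h_i(t_k,z_k)\ge0\ \ \forall i\in\mathcal B_k,\qquad\mathcal B_k\supseteq\{i\mid H_i(t_k)\ge0\}.
\end{equation}

Hoffman's bound in $\bbR^{1+n}$ shows that each $t\in I_j$ is within $C\eta<\tau$ of the projection of $\Pi_j$ onto the time axis. This projection is an interval, so $I_j$ contains at most two exceptional times $t_k$. The other exceptional times are division points or satisfy $t_k\le r\tau$. Hence the sequence $(\mathcal B_k)$ changes at most $CM_0$ times.

\emph{Step 4: Admissibility.} Define $\tilde q$ on $[0,T]$ by~\eqref{eq:spline}, and let $\tilde u$ be its input. For $k<0$, we have $z_k=f(t_k)$, so $\tilde q$ starts from $x_0$. By (S2) and~\eqref{eq:round}, $\tilde u$ is within $C\eta\tau^{-r}=C\tau^2$ of $\int u^*\kappa_l$ on cell $l$. Using $\kappa_l\le1/\tau$, Jensen's inequality and~\eqref{eq:excess}, we obtain
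\[
|\tilde u|\le(1-\tau)\bar u+C\tau^2,\qquad\|\tilde u\|_{L^2}\le(1-\tau)\sqrt E+C\tau^2 .
\]
Thus $\tilde q$ is admissible for small $c_0$.

\emph{Step 5: The schedule.} Assign to cell $l$ the set $\mathcal B_{l-r}\cap\dots\cap\mathcal B_l$, and merge adjacent cells with equal sets. This gives a schedule $\sigma$ with at most $CM_0$ phases. By (S1) and~\eqref{eq:round}, $\tilde q$ satisfies $\sigma$.

Suppose that $h_i(t,q(t))\ge\eps$ at a time $t$ in cell $l$. By~\eqref{eq:margin} for $q^*$ and by~\eqref{eq:round}, $i$ belongs to each of $\mathcal B_{l-r},\dots,\mathcal B_l$. So every signal that satisfies $\sigma$ satisfies $p_i$ at time $t$. By monotonicity, $\sigma$ implies $\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: A spiral that touches the walls in turn.} Let $(\theta,\beta)$ range over a small compact neighborhood of $(\theta_*,\beta_*):=(\sqrt2,\sqrt2/3)$. Put $\Delta:=2\pi/(m\theta)$ and $s_k:=e^{k\Delta}$ for $k\in\mathbb Z$, so that $\nu_k=(\beta,s_k^{\ii\theta})$. For $s>0$, define
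\[
\lambda(s):=\Delta\sum_{k\in\mathbb Z}s_k(s-s_k)_+\,\nu_k,\qquad y'':=\frac{\lambda}{|\lambda|},\qquad y(0)=y'(0)=0,
\]
and write $y=(y_0,\zeta)\in\bbR\times\mathbb C$. Replacing $s$ by $e^\Delta s$ multiplies both $\lambda$ and $y$ by $e^{2\Delta}$ and rotates their complex components by $2\pi/m$. Their first components are positive. Hence $|\lambda|\ge cs^2$ and $y_0\ge cs^2$, and $\zeta/y_0$ is periodic in $\log s$ with period $2\pi/\theta$.

The series for $\lambda$ is a Riemann sum for
\[
\int_0^s(s-v)(\beta,v^{\ii\theta})\,dv=s^2\big(\beta/2,\ s^{\ii\theta}/D\big),\qquad D:=(1+\ii\theta)(2+\ii\theta).
\]
As $m\to\infty$, the function $y$ therefore converges to a positive constant multiple of $s^2(\beta/4,s^{\ii\theta}/D^2)$. The convergence is in $C^2$ on compact subsets of $(0,\infty)$, uniformly in the parameters. In the same sense,
\[
g(s):=\frac{\nu_0^Ty(s)}{y_0(s)}\ \longrightarrow\ \beta+\frac4\beta\operatorname{Re}\frac{s^{\ii\theta}}{D^2}.
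\]
At $(\theta_*,\beta_*)$, we have $D^2=-18$, and the limit is $\beta_*(1-\cos(\theta_*\log s))$.

The continuous map $(\theta,\beta)\mapsto(g(1),g'(1))$ converges uniformly to
\[
\Big(\beta+\frac4\beta\operatorname{Re}D^{-2},\ -\frac{4\theta}\beta\operatorname{Im}D^{-2}\Big).
\]
This limit vanishes at $(\theta_*,\beta_*)$. There, its $\beta$-derivative is $(2,0)$. The $\theta$-derivative of its second component is nonzero, since $\arg D$ has a positive derivative. The zero is thus nondegenerate. By the stability of the Brouwer degree, for large $m$ there are parameters $(\theta,\beta)$, tending to $(\theta_*,\beta_*)$, with $g(1)=g'(1)=0$.

For these parameters and large $m$, the function $g$ is strictly convex in a fixed neighborhood of $s=1$ and positive on the rest of the period $|\log s|\le\pi/\theta$. So $g\ge0$ everywhere. By self-similarity,
\begin{equation}\label{eq:touch}
\nu_k^Ty(s)\ge0\ \ \forall s\ge0,\qquad\nu_k^Ty(s_k)=0,\qquad k\in\mathbb Z .
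\end{equation}
We fix $m$ so large that also $\frac78\cos\frac\pi m\ge\frac34$ and, by periodicity,
\begin{equation}\label{eq:wind}
|\zeta(s)/y_0(s)+\beta s^{\ii\theta}|\le\beta/8\qquad\forall s>0.
\end{equation}
Then $\min_k\mu_k^Ty\le-\beta y_0/4$. In particular, $y(1-t)$ is admissible and satisfies $\phi_1$.

\emph{Step 2: A trajectory with margin.} For a constant $K$, put
\[
\varrho(t):=\sqrt{(1-t)^2+K\eps},\qquad q(t):=y(\varrho(t))+(\eps/\beta,0).
\]
Since $|y''|=1$ and $|y'(s)|\le s$, we have $|\ddot q|\le\dot\varrho^2+\varrho\ddot\varrho=1$. Moreover, $\nu_k^Tq\ge\eps$ for all $k$, and $\min_k\mu_k^Tq\le-cK\eps+\eps/2\le-\eps$ if $K$ is large. So $q$ satisfies $\phi_1$ with margin $\eps$. Its initial state $x_0$ is within $C\eps$ of $(y(1),-y'(1))$.

\emph{Step 3: Every solution follows the spiral.} Let $\tilde q$ be admissible, start from $x_0$ and satisfy $\phi_1$. Put $f(s):=\tilde q(1-s)-y(s)$. Both $\lambda$ and $\lambda'$ tend to zero as $s\to0$. Integrating by parts twice and using~\eqref{eq:touch}, we get
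\[
\int_0^1\lambda^Tf''\,ds=\lambda(1)^Tf'(1)-\lambda'(1^-)^Tf(1)+\Delta\sum_{k<0}s_k\,\nu_k^T\tilde q(1-s_k)\ \ge\ -C\eps .
\]
Since $y''=\lambda/|\lambda|$ and $|y''+f''|\le1$, we have $-\lambda^Tf''\ge|\lambda||f''|^2/2$. Hence
\begin{equation}\label{eq:rigid}
\int_0^1s^2|f''|^2\,ds\le C\eps .
\end{equation}
On $[0,\eps^{1/3}]$ we use $|f''|\le2$, and on the rest of $[0,1]$ we use~\eqref{eq:rigid} and the Cauchy--Schwarz inequality. This gives $\int_0^1|f''|\le C\eps^{1/3}$, and therefore $|f|\le C\eps^{1/3}$.

Write $\tilde q(1-s)=(\tilde y_0(s),\tilde\zeta(s))$. For $s\ge\eps^{1/7}$, we have $|f|/y_0\le C\eps^{1/21}$. For small $\eps$, it follows from~\eqref{eq:wind} that
\[
\tilde y_0(s)>0,\qquad|\tilde\zeta(s)/\tilde y_0(s)+\beta s^{\ii\theta}|\le\beta/4,\qquad\eps^{1/7}\le s\le1 .
\]
Take $s$ and $s'=e^{\pi/\theta}s$ in this range, so that $(s')^{\ii\theta}=-s^{\ii\theta}$. Form the convex combination of the two positions with weights proportional to $1/\tilde y_0$. The resulting point $(v_0,v)$ has $v_0>0$ and $|v|\le\beta v_0/4$. It violates every disjunct in~\eqref{eq:funnel}.

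Now let $\tilde q$ satisfy a schedule that implies $\phi_1$. The polyhedron of a phase cannot contain such a point. Otherwise, a continuous detour to that point within the phase would satisfy the schedule and violate $\phi_1$. By convexity, $1-s$ and $1-s'$ never belong to the same phase. Hence there are at least $\frac\theta{7\pi}\log(1/\eps)$ phases.

Finally, take $x_0=(y(1),-y'(1))$. Then~\eqref{eq:rigid} holds with $\eps=0$, so $y(1-t)$ is the only admissible trajectory that satisfies $\phi_1$. The last argument applies for arbitrarily small $s>0$, and no finite number of phases suffices.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:velocity}]
Let $q_1$ perform $k$ rest-to-rest strokes between $\eps$ and $2\eps$ with $|\ddot q_1|=1/2$. Each stroke takes time $1/k$. Set $\dot q_2=|\dot q_1|-\eps$ and $\dot q_3=-\eps$. Then $|u|\le1$, $q_3-q_1\ge\eps$ and $q_2(1)=(2-k)\eps+k\eps-\eps=\eps$. So $\phi_2$ holds with margin $\eps$.

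Any trajectory from the given state that satisfies $\phi_2$ has $0\le q_1\le q_3\le4\eps$. On an interval where one disjunct holds throughout, $q_2$ therefore increases by at most $4\eps$. In total, it has to increase by at least $(k-2)\eps$.
\end{proof}

\end{document}
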